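# The Implicit Regularization of Stochastic Gradient Descent Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged mini-batch stochastic gradient descent (SGD) with a constant step size, for linear regression with an even, smooth, convex loss. The coefficients and errors are symmetric and satisfy a Poincaré inequality. We bound the mean squared error matrix of SGD, in the positive semidefinite order, by an explicit multiple of a ridge posterior covariance. The bound holds for every data matrix and every stopping time. Under a Gaussian prior and a mild curvature condition, early-stopped SGD is therefore within a constant factor of the best possible estimator at every test point, in any dimension. With Cauchy errors, a single pass achieves this up to a factor $\log^2 n$. We also bound the distance between SGD and a ridge fit. For Gaussian process regression with any continuous kernel and a matched log-concave likelihood, this shows that SGD asymptotically attains the exact Bayes risk, uniformly over linear functionals.

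## 1 Introduction

Stochastic gradient descent is usually run without a penalty and stopped well before convergence. Its output nevertheless tends to behave like a penalized estimate.

For least squares, this behavior is understood in detail. Ali et al. (2019) showed that gradient flow at time $t$ has at most 1.6862 times the risk of ridge regression with $\lambda=1/t$, whatever the data matrix. Under an isotropic prior their result covers every test distribution, so early stopping is nearly Bayes optimal. Ali et al. (2020) bounded the extra risk caused by mini-batching, for a diffusion model of SGD. They left open the link to the discrete algorithm and the case of general convex losses.

Those arguments diagonalize the dynamics. For any other loss the Hessian changes along the path, depends on the noise, and does not commute with its earlier values. Errors can then pass from poorly determined directions into well determined ones. Is the near optimality of early stopping special to the squared loss?

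We show that it is not. We work directly with the discrete iteration, and differentiate its output with respect to the coefficients and the errors. This derivative obeys an energy inequality that needs no commutativity. A Poincaré inequality converts it into a risk bound in each direction separately.

**Summary of Contributions.**

- We bound the mean squared error matrix of averaged SGD by a ridge resolvent, for every design and all times (Theorem 1). Mini-batching costs an explicit factor, which is at most 24 once about $\log n$ passes are made. For full-batch least squares the bound is attained.
- We deduce that SGD is within a constant factor of every estimator, for all test distributions at once (Theorem 2). For strongly convex losses the constant does not depend on the design or the signal strength. For gradient descent with Gaussian errors, the comparison extends to every norm (Theorem 3).
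- With i.i.d. rows, one pass suffices. The argument also covers errors with no finite mean, at the cost of a factor $\log^2 n$ (Theorem 4).
- We bound the distance from SGD to ridge regression on pseudo-responses (Theorem 5). In kernel regression this reduces the constant factor to $1+o(1)$, with no assumption on the eigenvalues or eigenfunctions (Theorem 6).

**Outline.** Section 2 introduces the algorithm and the energy inequality. Section 3 contains the risk bounds, and Section 4 the coefficient bounds. Section 5 gives examples, and Section 6 discusses limitations. The lemmas are proved in the supplement.

**Related Work.** *Least Squares.* Further comparisons of gradient methods with ridge are due to Zou et al. (2021) and Wu et al. (2025b). The geometric averaging used below, and its link with ridge, come from Neu and Rosasco (2018). Our energy inequality is a linearized, weighted form of the $H^\infty$ inequality of Hassibi et al. (1996).

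*General Losses.* Lin et al. (2016), Wei et al. (2017) and Paik et al. (2025) bound the prediction risk of early stopping under the training distribution. Suggala et al. (2018) and Wu et al. (2025a) compare optimization and regularization paths in Euclidean distance, norm or angle. Such bounds do not resolve individual directions, whose optimal risks can differ by a factor of order $n$. Polyak and Juditsky (1992) prove efficiency of averaged SGD in all directions, asymptotically and in fixed dimension. We know of no earlier dimension-free bound of this kind for a non-quadratic loss.

*Poincaré Inequalities and M-Estimation.* Lei et al. (2018) use a second-order Poincaré inequality and symmetry to study unpenalized M-estimators, under regularity conditions on the design. Frikha and Menozzi (2012) derive Euclidean concentration for stochastic approximation from Lipschitz bounds. Pairing a Poincaré inequality with an energy estimate is a standard device in stochastic homogenization (Gloria and Otto, 2011). Our choice of weights in Theorem 1 follows Thomson's principle for electrical networks. Pseudo-responses are classical in robust smoothing (Cox, 1983).

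## 2 Preliminaries

### 2.1 Convex Losses, Stochastic Gradient Descent, and Averaging

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let $X\in\mathbb R^{n\times p}$ have rows $x_i$ with $|x_i|\le R$, and put $\hat\Sigma=X^TX/n$. The objective is
$$f(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta).$$
The loss $\rho$ is even, convex and $C^2$, with $\rho(0)=0$. Its derivative $\psi=\rho'$ satisfies $\psi'\le L$. Starting from $\beta^{(0)}=0$, SGD iterates
$$\beta^{(k)}=\beta^{(k-1)}+\alpha\sum_{i\in\mathcal I_k}\psi(y_i-x_i^T\beta^{(k-1)})\,x_i,\qquad \alpha=\epsilon/m. \tag{1}$$
We always assume $\epsilon LR^2\le1$. Unless stated otherwise, each batch $\mathcal I_k$ consists of $m$ indices drawn uniformly with replacement, independently of everything else. *Gradient descent* refers to $\mathcal I_k=\{1,\dots,n\}$.

For a time $t\ge\epsilon$, the estimator is
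$$\bar\beta(t)=\sum_{k\ge1}\omega_k\beta^{(k-1)},\qquad \omega_k=\epsilon\gamma_k/t.$$
We allow two choices of $(\gamma_k)_{k\ge0}$, each with an associated constant $A$:

- *uniform averaging:* $\gamma_k=1\{k\le t/\epsilon\}$, with $t/\epsilon$ an integer, and $A=2$;
- *geometric averaging:* $\gamma_k=(1+\epsilon/t)^{-k}$, and $A=1$.

In both cases $\sum_k\omega_k=1$. The number of passes over the data, discounted by $\gamma_k$, is $P=mt/(n\epsilon)$. We write $\ell=3+\log n$.

### 2.2 The Statistical Model

Let $y=X\beta_0+\eta$. A random vector $W$ has *Poincaré constant* $c$ if $\operatorname{Var}F(W)\le c\,\mathbb E|\nabla F(W)|^2$ for all locally Lipschitz $F$.

**Assumption 1.** The vectors $\beta_0$ and $\eta$ are independent. Each has the same law as its negative. Their Poincaré constants are $\tau^2$ and $\sigma^2$.

This covers $\beta_0\sim N(0,\tau^2I)$. It also covers i.i.d. symmetric log-concave errors, with $\sigma^2\le12\operatorname{Var}\eta_1$ (Bobkov, 1999). By tensorization, $\zeta=(\beta_0/\tau,\eta/\sigma)$ has Poincaré constant 1. Assumption 1 is in force unless we say otherwise. Define
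$$t_*=\frac{n\tau^2}{L\sigma^2},\qquad \theta=\max\{\tau^2,\;L\sigma^2t/n\}.$$

### 2.3 Basic Properties of the Iteration

Let $e_k=\beta^{(k)}-\beta_0$. For every $i$, sampled or not, put
$$u_{ki}=x_i^Te_{k-1},\qquad D_{ki}=\psi'(\eta_i-u_{ki}).$$
Then $e_0=-\beta_0$ and $e_k=e_{k-1}+\alpha\sum_{i\in\mathcal I_k}\psi(\eta_i-u_{ki})x_i$. For fixed batches, $e_k$ is thus an odd function of $\zeta$. The moments of such functions are controlled by their gradients.

**Lemma 1.** *If $F$ is odd and locally Lipschitz, and $q\ge2$, then $\|F(\zeta)\|_q\le(q/2)\,\big\||\nabla F(\zeta)|\big\|_q$.*

Let $J_k=\partial e_k/\partial\zeta$. Let $K_i=\sum_k\gamma_k\cdot(\text{multiplicity of } i\text{ in }\mathcal I_k)$, and put
$$\Theta=\max\{\tau^2,\;\alpha L\sigma^2\max_iK_i\}.$$
The next lemma is the energy inequality.

**Lemma 2.** *Fix any batches, any value of $\zeta$, and a unit vector $z$. Then $\delta_k=J_kz$ satisfies $\gamma_k|\delta_k|^2\le\Theta$ for all $k$, and*
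$$\sum_k\omega_k\Big[|\delta_{k-1}|^2+\frac tm\sum_{i\in\mathcal I_k}D_{ki}(x_i^T\delta_{k-1})^2\Big]\le A\Theta. \tag{2}$$

The proof also shows that $\|J_k\|_{\rm op}=O(\sqrt k)$ uniformly in $\zeta$. The series below may therefore be differentiated term by term.

## 3 Statistical Risk Bounds

### 3.1 Measures of Risk and Notation

For an estimator $\hat\beta$, define
$$\operatorname{MSE}(\hat\beta)=\mathbb E(\hat\beta-\beta_0)(\hat\beta-\beta_0)^T,$$
averaging over $\beta_0$, $\eta$ and the batches. The risk at a test point $v$ is $v^T\operatorname{MSE}(\hat\beta)v$. The risk under a test covariance $\Sigma_0$ is $\operatorname{tr}[\Sigma_0\operatorname{MSE}(\hat\beta)]$. A bound in the order $\preceq$ thus covers estimation risk, in-sample risk and all out-of-sample risks.

Suppose $\beta_0\sim N(0,\tau^2I)$, and the errors are i.i.d. with finite Fisher information $\mathcal J$ for location. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
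$$\operatorname{MSE}(\hat\beta)\succeq(\tau^{-2}I+\mathcal JX^TX)^{-1}. \tag{3}$$
The right side is the error matrix of optimally tuned ridge regression with noise variance $1/\mathcal J$.

### 3.2 Risk Bounds

Assume in this subsection that $\psi'>0$. The cost of mini-batching will be the factor
$$\Pi=\Big(\sqrt A+\sqrt{\epsilon LR^2/m}\Big)^2\Big(1+\sqrt{\ell/P}\Big)^2 .$$
If $P\ge\ell$, then $\Pi\le24$. For gradient descent, set $\Pi=A$ instead.

Lemma 2 controls only the sampled rows. The following lemma passes to all rows, and is our main technical tool.

**Lemma 3.** *Let $v_0\in\mathbb R^p$ be a function of $\zeta$, and let $w_k\in\mathbb R^n$ be a function of $(\zeta,\mathcal I_1,\dots,\mathcal I_{k-1})$. Whatever the law of $\zeta$,*
$$\mathbb E\Big|\sum_k\omega_kJ_{k-1}^T\Big(v_0+\frac{X^Tw_k}n\Big)\Big|^2\le\Pi\theta\Big\{\big\||v_0|^2\big\|_2+\frac1{nt}\sum_k\omega_k\sum_{i=1}^n\Big\|\frac{w_{ki}^2}{D_{ki}}\Big\|_2\Big\}.$$

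Define the *effective curvature* $\mu\in[0,L]$ and the ratio $\kappa$ by
$$\frac1\mu=\max_i\sum_k\omega_k\|1/D_{ki}\|_2,\qquad\kappa=L/\mu .$$
Always $\mu\ge\inf\psi'$. Note that $\kappa$ measures the scalar loss $\rho$, and is not a condition number of $X$.

**Theorem 1.** *For every $X$ and every $t$,*
$$\operatorname{MSE}(\bar\beta(t))\preceq\Pi\,\theta\,(I+\mu t\hat\Sigma)^{-1}.$$
*In particular,*
$$\operatorname{MSE}(\bar\beta(t_*))\preceq\Pi\Big(\frac I{\tau^2}+\frac{X^TX}{\kappa\sigma^2}\Big)^{-1}. \tag{4}$$

*Proof.* Fix $v$, and let $F=v^T(\bar\beta(t)-\beta_0)$. Lemma 1, applied conditionally on the batches, gives
$$\mathbb EF^2\le\mathbb E|\nabla F|^2=\mathbb E\Big|\sum_k\omega_kJ_{k-1}^Tv\Big|^2.$$
Set $v_0=(I+\mu t\hat\Sigma)^{-1}v$ and $w=\mu tXv_0$, so that $v=v_0+X^Tw/n$. Apply Lemma 3 with $w_k=w$. The expression in braces is at most
$$|v_0|^2+\mu t\,v_0^T\hat\Sigma v_0=v^T(I+\mu t\hat\Sigma)^{-1}v .$$
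At $t=t_*$ we have $\theta=\tau^2$, which gives (4). ∎

**Remark 1.** For the squared loss, geometrically averaged gradient descent is exactly ridge with $\lambda=1/t$. Here $\Pi=\kappa=1$, and (4) is an equality when the prior and the errors are isotropic Gaussian.

Strong convexity is not needed to bound $\mu$. It suffices that, for some $c_0,g>0$,
$$\psi'(r)\ge c_0(1+|r|)^{-g}\quad\text{for all }r. \tag{5}$$
This holds for the pseudo-Huber loss $\rho(r)=\sqrt{1+r^2}-1$, with $g=3$.

**Lemma 4.** *Let $P\ge\ell$ and $b_k=1+\epsilon k/t$. For $q\ge2$ and $v\in\mathbb R^p$,*
$$\|v^Te_{k-1}\|_q^2\le C_q\theta b_k|v|^2,\qquad\sum_k\omega_kb_k^q\le C_q .$$
*If also (5) holds and $R^2\theta\le B$, then $\sum_k\omega_k\|1/D_{ki}\|_4^2\le C$ for every $i$, and hence $\kappa\le C$. Here $C$ depends only on $\rho$, $\sigma$ and $B$.*

**Theorem 2.** *Let $\beta_0\sim N(0,\tau^2I)$, and let the errors be i.i.d. with Fisher information $\mathcal J<\infty$. For every $X$ and every estimator $\hat\beta$,*
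$$\operatorname{MSE}(\bar\beta(t_*))\preceq\Pi\,\kappa\,\sigma^2\mathcal J\cdot\operatorname{MSE}(\hat\beta).$$
*Suppose $P\ge\ell$. If $\inf\psi'>0$, the factor is bounded in terms of $\rho$ and the error law alone. Under (5), it is bounded in terms of these and an upper bound on $\tau R$.*

*Proof.* We have $\kappa\ge1$ and $\sigma^2\mathcal J\ge\operatorname{Var}(\eta_1)\mathcal J\ge1$. So the inverse matrix in (4) is at most $\kappa\sigma^2\mathcal J$ times the one in (3). The remaining claims follow from $\Pi\le24$, $\mu\ge\inf\psi'$ and Lemma 4. ∎

The competitor may be the posterior mean, or the $\ell_2$-penalized minimizer of $f$ with any tuning parameter. With $m=1$ and uniform averaging, about $\max\{\ell,\tau^2R^2/\sigma^2\}$ passes suffice.

**Remark 2.** If $\mu_0=\inf\psi'>0$, the prior can be dropped. For every fixed $\beta_0$ with $|\beta_0|\le\tau$, Theorem 1 holds with $2\Pi$ and $\mu_0$ in place of $\Pi$ and $\mu$.

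To see this, condition on the batches. The variance of $F$ over $\eta$ is bounded as before. Its mean vanishes at $\beta_0=0$, so its squared mean is at most the average of $\mathbb E_\eta|\nabla F|^2$ along the segment from $0$ to $\beta_0$. Lemma 3 applies at each point of that segment.

### 3.3 Arbitrary Norms

For gradient descent, the whole distribution of the error can be compared with that of ridge.

**Theorem 3.** *Let $\beta_0\sim N(0,\tau^2I)$, $\eta\sim N(0,\sigma^2I)$ and $\kappa_0=L/\inf\psi'<\infty$. Use gradient descent with geometric averaging. For every $X$ and every convex $\Phi:\mathbb R^p\to\mathbb R$,*
$$\mathbb E\,\Phi(\bar\beta(t_*)-\beta_0)\le\mathbb E\,\Phi(W),\qquad W\sim N\Big(0,\Big(\frac I{\tau^2}+\frac{X^TX}{\kappa_0\sigma^2}\Big)^{-1}\Big).$$
*Hence $\mathbb E\|\bar\beta(t_*)-\beta_0\|\le\sqrt{\kappa_0}\,\inf_{\hat\beta}\mathbb E\|\hat\beta-\beta_0\|$ for every seminorm on $\mathbb R^p$.*

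*Proof.* Let $S=\operatorname{Cov}W$. Here $\Theta=\tau^2$. By (2) and Jensen's inequality, the map $F(\zeta)=S^{-1/2}(\bar\beta(t_*)-\beta_0)$ is 1-Lipschitz. It is also centered.

We now use a standard martingale argument. Write $\zeta=B_1$ for a Brownian motion $B$. The Clark–Ocone formula gives $F=\int_0^1Q_s\,dB_s$ with $\|Q_s\|_{\rm op}\le1$. Add $\int_0^1(I-Q_sQ_s^T)^{1/2}dB'_s$, where $B'$ is an independent Brownian motion. The added term has mean zero given $B$, and the sum is $N(0,I)$ by Lévy's characterization. Jensen's inequality proves the first claim.

The posterior is Gaussian, with covariance $S_1=(\tau^{-2}I+X^TX/\sigma^2)^{-1}\succeq S/\kappa_0$. By symmetry and convexity, its mean minimizes the posterior expected seminorm. The infimum therefore equals $\mathbb E\|N(0,S_1)\|$, and the second claim follows. ∎

### 3.4 A Single Pass, and Heavy Tails

In this subsection the rows are i.i.d. and independent of $\zeta$, with $|x_k|\le R$ and $\Sigma=\mathbb Ex_kx_k^T$. The errors are i.i.d. We take $\mathcal I_k=\{k\}$ for $k\le n$, with uniform averaging and $t=n\epsilon$.

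The MSE now also averages over the rows. By operator convexity of the inverse, (3) holds with $n\Sigma$ in place of $X^TX$.

Fresh errors smooth the loss, so $\psi'$ may now vanish on part of the line. We require only that $\bar D(u)=\mathbb E\psi'(\eta_1-u)$ be positive. Define
$$\frac1{\bar\mu}=\sup_{|x|\le R}\frac1n\sum_{k=1}^n\mathbb E\frac1{\bar D(x^Te_{k-1})} .$$

**Theorem 4.** *(a) If $\epsilon=\tau^2/(L\max\{\sigma^2,\tau^2R^2\})$, then*
$$\operatorname{MSE}(\bar\beta)\preceq6\Big(\frac I{\tau^2}+\frac{\bar\mu}L\cdot\frac{n\Sigma}{\max\{\sigma^2,\tau^2R^2\}}\Big)^{-1}.$$

*(b) Let $\rho$ be the pseudo-Huber loss, and let $\tau^2R^2\le B$. In Assumption 1, require the Poincaré constant $\sigma^2$ only of $\operatorname{arsinh}\eta_1$, rather than of $\eta$. There are $c,C>0$, depending only on $B$ and the error law, such that $\epsilon=c\tau^2/(1+\tau^2R^2\ell^2)$ gives*
$$\operatorname{MSE}(\bar\beta)\preceq C\Big(\frac I{\tau^2}+\frac{n\Sigma}{1+\tau^2R^2\ell^2}\Big)^{-1}.$$

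In part (a), Lemmas 1 and 2 give $\|x^Te_k\|_q\le q\tau R/2$. Under (5), $\bar\mu$ is therefore bounded below in terms of $\rho$, $\sigma$ and $\tau R$.

*Proof.* (a) Here $\Theta=\tau^2$. Fix $v$, and set
$$v_0=(I+\bar\mu t\Sigma)^{-1}v,\qquad w_k=\bar\mu t\,x_k^Tv_0,\qquad D_k=D_{kk},\qquad\bar D_k=\bar D(u_{kk}).$$
Split the gradient of $v^T(\bar\beta-\beta_0)$ as $G_1+G_2$, where
$$G_1=\frac1n\sum_{k=1}^nJ_{k-1}^T\Big(v_0+w_k\frac{D_k}{\bar D_k}x_k\Big).$$
Condition on $\beta_0$ and the first $k-1$ observations. Then $J_{k-1}$ is fixed, and the vector in parentheses has mean $v$. So $G_2$ is a sum of martingale differences. Cauchy–Schwarz with (2) for $G_1$, and orthogonality for $G_2$, give
$$\mathbb E|G_1|^2\le2\,\mathbb E\Big[\Theta\Big(|v_0|^2+\frac1{nt}\sum_k\frac{w_k^2D_k}{\bar D_k^2}\Big)\Big],\qquad
\mathbb E|G_2|^2\le\frac{\epsilon LR^2}{nt}\sum_k\mathbb E\Big[\Theta\frac{w_k^2D_k}{\bar D_k^2}\Big]. \tag{6}$$
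Averaging first over $\eta_k$, and using that $x_k$ is independent of $e_{k-1}$, we get
$$\frac1{nt}\sum_k\mathbb E[w_k^2D_k/\bar D_k^2]\le\bar\mu t\,v_0^T\Sigma v_0.$$
Thus $\mathbb E|G_1+G_2|^2\le(\sqrt2+1)^2\tau^2v^T(I+\bar\mu t\Sigma)^{-1}v$. Apply Lemma 1 conditionally on the rows.

(b) Now $L=1$. Use the coordinates $\zeta=(\beta_0/\tau,\operatorname{arsinh}(\eta)/\sigma)$. The derivative of $\eta_k$ in its own coordinate is $\sigma\sqrt{1+\eta_k^2}$. Since $\psi'(r)\le1/(1+r^2)$, we have $D_k(1+\eta_k^2)\le2(1+u_{kk}^2)$. Inequality (S.1) then shows that Lemma 2 holds with
$$\Theta=\max\{\tau^2,\;2\epsilon\sigma^2(1+U^2)\},\qquad U=\max_k|u_{kk}|.$$

Condition on the rows, and take $q=4\ell\ge12$. All moments of $U$ are finite, because $\psi$ is bounded. Lemma 1 gives
$$\|U\|_q\le n^{1/q}\max_k\|u_{kk}\|_q\le C\ell R\|\sqrt\Theta\|_q.$$
Since $\epsilon\le c\tau^2$ and $\epsilon R^2\ell^2\le c$, it follows that
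$$\|\sqrt\Theta\|_q\le(1+\sigma\sqrt{2c})\tau+C\sigma\sqrt c\,\|\sqrt\Theta\|_q .$$
For small $c$ this yields $\|\sqrt\Theta\|_q\le4\tau$. Lemma 1 then gives $\|u_{kk}\|_{12}\le C$.

We have $1/\bar D(u)\le C(1+|u|)^3$. By Cauchy–Schwarz, $\mathbb E[\Theta/\bar D_k^2\mid X]\le C\tau^2$. Finally, use (6) with $1$ in place of $\bar\mu$ in the definitions of $v_0$ and $w_k$. This gives $\operatorname{MSE}(\bar\beta)\preceq C\tau^2(I+n\epsilon\Sigma)^{-1}$, as claimed. ∎

## 4 Coefficient Bounds

We return to a fixed design and sampling with replacement, and ask when SGD is close to a ridge fit.

**Assumption 2.** The errors are i.i.d. and not identically zero. The function $\psi'$ is Lipschitz and satisfies (5). Averaging is geometric, $P\ge\ell$, and $R^2\theta\le B$.

In this section $C$ depends only on $\rho$, $\sigma$, the error law and $B$. Let $a=\mathbb E\psi'(\eta_1)$ and $T=(I+at\hat\Sigma)^{-1}$. Define the pseudo-responses and their ridge fit at $\lambda=1/(at)$:
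$$\tilde y=X\beta_0+\psi(\eta)/a,\qquad\tilde\beta^{\rm ridge}=\frac{at}n\,TX^T\tilde y .$$
This fit is a benchmark, since $\tilde y$ is not observed. Its risk is that of ordinary ridge with noise variance $\mathbb E\psi(\eta_1)^2/a^2$. Its hat matrix and its covariance given $\beta_0$ are
$$H=\frac{at}nXTX^T,\qquad V=\mathbb E\psi(\eta_1)^2\cdot\frac{t^2}nT\hat\Sigma T.$$
Two numbers in $[0,1]$ govern the comparison:
$$h=\max_iH_{ii},\qquad\nu=\max_i\sum_k\omega_k\mathbb E\min\{1,u_{ki}^2\}.$$

**Theorem 5.** *Under Assumption 2, for every $X$,*
$$\mathbb E(\bar\beta(t)-\tilde\beta^{\rm ridge})(\bar\beta(t)-\tilde\beta^{\rm ridge})^T\preceq\Gamma V,\qquad
\Gamma=C\Big[\Big(1+\frac{t_*}t\Big)(h+\nu^{1/4})+\frac1P\Big].$$
*Consequently $\operatorname{MSE}(\bar\beta(t))\preceq(1+\sqrt\Gamma)^2\operatorname{MSE}(\tilde\beta^{\rm ridge})$.*

*Proof.* Geometric weights satisfy $\omega_k=\gamma_{k-1}-\gamma_k$. Summation by parts and (1) give
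$$\bar\beta(t)=\sum_k\gamma_k(\beta^{(k)}-\beta^{(k-1)})=\frac tnX^T\sum_k\omega_k\psi(\eta-u_k)+M,$$
where $M$ is the sum of the martingale differences due to sampling. Define
$$\Delta=\sum_k\omega_k[\psi(\eta-u_k)-\psi(\eta)+au_k].$$
Since $\sum_k\omega_ku_k=X(\bar\beta(t)-\beta_0)$, rearranging yields the identity
$$\bar\beta(t)-\tilde\beta^{\rm ridge}=\frac tnTX^T\Delta+TM. \tag{7}$$
Lemma 4 gives $\mathbb E\psi(\eta_i-u_{ki})^2\le Cb_k$. Therefore
$$\mathbb EMM^T\preceq C\sum_k\gamma_k^2\frac{\epsilon^2}mb_k\hat\Sigma\preceq\frac{Ct^2}{nP}\hat\Sigma .$$
This accounts for the term $1/P$.

Since $n\theta/t=L\sigma^2\max\{1,t_*/t\}$, it remains to prove, for each fixed $w\in\mathbb R^n$, that
$$\mathbb E(w^T\Delta)^2\le C\frac{n\theta}t(h+\nu^{1/4})|w|^2. \tag{8}$$
The function $w^T\Delta$ is odd in $\zeta$, so by Lemma 1 it suffices to bound its gradient. Let
$$Z=\operatorname{diag}(a-\psi'(\eta_i)),\qquad E_k=\operatorname{diag}(\psi'(\eta_i)-D_{ki}).$$
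Note that $(E_k)_{ii}^2\le C\min\{1,u_{ki}^2\}$. The gradient is
$$-\sigma\Big(0,\sum_k\omega_kE_kw\Big)+\sum_k\omega_kJ_{k-1}^TX^TE_kw+\sum_k\omega_kJ_{k-1}^TX^TZw .$$

The first term has second moment at most $C\nu|w|^2$.

For the second term, apply Lemma 3 with $v_0=0$ and $w_k=nE_kw$. Hölder's inequality and Lemma 4 give
$$\sum_k\omega_k\big\|(E_k)_{ii}^2/D_{ki}\big\|_2\le C\sum_k\omega_k\big(\mathbb E\min\{1,u_{ki}^2\}\big)^{1/4}\|1/D_{ki}\|_4\le C\nu^{1/4}.$$
Its second moment is thus at most $C(n\theta/t)\nu^{1/4}|w|^2$.

For the third term, write $X^TZw=v_0+X^Tw'/n$, with $v_0=TX^TZw$ and $w'=nHZw$. The diagonal entries of $Z$ are independent, centered and bounded. By symmetrization and the Khintchine inequality,
$$\big\||v_0|^2\big\|_2\le C\sum_iw_i^2|Tx_i|^2\le C\frac nth|w|^2,\qquad
\sum_j\|w_j'\|_8^2\le Cn^2\sum_iw_i^2(H^2)_{ii}\le Cn^2h|w|^2 .$$
Here we used $T^2\preceq T$ and $H^2\preceq H$. Also $\|w_j'^2/D_{kj}\|_2\le\|w_j'\|_8^2\|1/D_{kj}\|_4$. Lemmas 3 and 4 now bound the second moment of the third term by $C(n\theta/t)h|w|^2$. This proves (8).

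The last claim follows from $V\preceq\operatorname{MSE}(\tilde\beta^{\rm ridge})$ and the triangle inequality in $L^2$. ∎

For $t\ge t_*$ we always have $\Gamma\le C$. To see when $\Gamma$ vanishes, define
$$\varphi_n(s)=\max_ix_i^T(I+s\hat\Sigma)^{-1}x_i .$$

**Lemma 5.** *Consider a sequence of problems satisfying Assumption 2, with $n\to\infty$ and $p$ arbitrary. Keep $\rho$, the error law, $\sigma$, $\tau$, $R$ and $t/n$ fixed. If*
$$\lim_{s\to\infty}\limsup_{n\to\infty}\varphi_n(s)=0, \tag{9}$$
*then $h\to0$ and $\nu\to0$.*

**Theorem 6.** *In the setting of Lemma 5, assume (9). Let $\beta_0\sim N(0,\tau^2I)$, let the errors have density proportional to $e^{-\rho}$, and take $t=n\tau^2$. Then*
$$\sup_{v\ne0}\ \frac{\mathbb E\big(v^T\bar\beta(t)-v^T\beta_0\big)^2}{\inf_{\hat\beta}\mathbb E\big(v^T\hat\beta-v^T\beta_0\big)^2}\longrightarrow1 .$$

*Proof.* Integration by parts gives $a=\mathbb E\psi(\eta_1)^2=\mathcal J$. The pseudo-responses therefore have noise variance $1/\mathcal J$, and $n\lambda=1/(\mathcal J\tau^2)$. Hence
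$$\operatorname{MSE}(\tilde\beta^{\rm ridge})=(\tau^{-2}I+\mathcal JX^TX)^{-1},$$
which is the lower bound (3). Lemma 5 and $P\ge\ell$ give $\Gamma\to0$. Apply Theorem 5. ∎

## 5 Examples

*One accurate direction among many inaccurate ones.* Let $X=[\mathbf 1,\ I_n]$, so that there is an intercept and one effect per observation. Fix $\tau$, and use the pseudo-Huber loss with Gaussian errors. By (3), every estimator has in-sample risk of order one. So in-sample bounds give no rate for the intercept, and the residuals do not approach the errors. Yet (4) bounds the risk of the SGD intercept by
$$\Pi\Big(\frac1{\tau^2}+\frac n{\tau^2+\kappa\sigma^2}\Big)^{-1}.$$
This is $O(1/n)$ when $P\ge\ell$.

*Gaussian process regression.* Let $\phi$ be the feature map of a continuous kernel on a compact metric space. Let $x_i=\phi(z_i)$, with $z_i$ i.i.d. from any distribution. On the span of the training and test features, the Gaussian process prior is $N(0,\tau^2I)$.

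Condition (9) holds almost surely. Indeed, $\hat\Sigma$ converges in operator norm to the population operator $\Sigma$. For $z$ in the support, $\phi(z)$ is orthogonal to $\ker\Sigma$. So the continuous functions $\langle\phi(z),(I+s\Sigma)^{-1}\phi(z)\rangle$ decrease to zero as $s\to\infty$, and Dini's theorem makes the convergence uniform.

Theorem 6 therefore applies however rough the kernel is. One example is hyperbolic errors with the pseudo-Huber loss. Ridge on $y$ itself has $\operatorname{Var}\eta_1$ in place of $1/\mathcal J$, which is larger unless the errors are Gaussian.

*Cauchy and Student errors.* Suppose $\eta_1$ has density proportional to $(1+r^2)^{-(d+1)/2}$, with $d>0$. Then $\operatorname{arsinh}\eta_1$ has density proportional to $\cosh^{-d}$, which is log-concave. So Theorem 4(b) applies. Under a Gaussian prior, one pass is within a factor $C(1+\tau^2R^2\ell^2)$ of the Bayes risk at every test point. For $d\le2$, any nonzero estimator linear in $y$ has infinite estimation risk.

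## 6 Discussion

The near Bayes optimality of early stopping holds for the discrete SGD iteration and a broad class of convex losses, in every direction and for every design.

The results have three limits. First, they concern averaged iterates, and risk under a prior or over a ball. We do not compare SGD with ridge at each fixed $\beta_0$. Second, the proofs use additive errors and symmetry, so they do not cover logistic regression. Third, we do not know whether the factor $\log^2n$ in Theorem 4(b) is necessary.

# Supplementary Material

## S.1 Proof of Lemma 1

First let $F$ be bounded. The function $\operatorname{sign}(F)|F|^{q/2}$ is odd, so it has mean zero. The Poincaré and Hölder inequalities give
$$\mathbb E|F|^q\le\frac{q^2}4\,\mathbb E\big[|F|^{q-2}|\nabla F|^2\big]\le\frac{q^2}4\,\|F\|_q^{q-2}\,\big\||\nabla F|\big\|_q^2 .$$
In general, clip $F$ to $[-N,N]$ and let $N\to\infty$. ∎

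## S.2 Proof of Lemma 2

Write $z=(z',z'')$. The corresponding perturbations of $e_0$ and $\eta$ are $\delta_0=-\tau z'$ and $\xi=\sigma z''$. At step $k$, put $s_i=x_i^T\delta_{k-1}$. Differentiating (1) gives
$$\delta_k=\delta_{k-1}+\alpha\sum_{i\in\mathcal I_k}D_{ki}(\xi_i-s_i)x_i .$$
By Cauchy–Schwarz, $0\le D_{ki}\le L$ and $\alpha mR^2L\le1$,
$$|\delta_k-\delta_{k-1}|^2\le\alpha\sum_{i\in\mathcal I_k}D_{ki}(\xi_i-s_i)^2.$$
Expand $|\delta_k|^2$ and use $2s(\xi-s)+(\xi-s)^2=\xi^2-s^2$. This gives
$$|\delta_k|^2+\alpha\sum_{i\in\mathcal I_k}D_{ki}(x_i^T\delta_{k-1})^2\le|\delta_{k-1}|^2+\alpha\sum_{i\in\mathcal I_k}D_{ki}\xi_i^2. \tag{S.1}$$
Multiply by $\gamma_k$ and sum over $1\le k\le N$. Since $\gamma_0=1$,
$$\gamma_N|\delta_N|^2+\sum_{k\le N}(\gamma_{k-1}-\gamma_k)|\delta_{k-1}|^2+\alpha\sum_{k\le N}\gamma_k\sum_{i\in\mathcal I_k}D_{ki}(x_i^T\delta_{k-1})^2\le|\delta_0|^2+\alpha L\sum_iK_i\xi_i^2\le\Theta .$$
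All terms on the left are nonnegative, which proves the first claim.

For (2), note that $\alpha\gamma_k=\omega_kt/m$. With geometric weights, $\gamma_{k-1}-\gamma_k=\omega_k$, and letting $N\to\infty$ gives (2) with $A=1$. With uniform weights, each of the two parts of (2) is at most $\Theta$, which gives $A=2$. ∎

## S.3 Proof of Lemma 3

Let $\Theta^+=\max\{\tau^2,\alpha L\sigma^2(1+\max_iK_i)\}$. Each $K_i$ is a sum of independent $[0,1]$-valued variables, and has mean $P$. Bernstein's inequality gives
$$\Pr\big(K_i>P+\sqrt{2Px}+x\big)\le e^{-x}. \tag{S.2}$$
By a union bound, $\max_iK_i$ is stochastically at most $P+\sqrt{2PY}+Y$, where $Y-\log n$ is standard exponential. Hence $\|1+\max_iK_i\|_2\le(\sqrt P+\sqrt\ell)^2$. Since $\max_iK_i\ge P$ and $\alpha P=t/n$,
$$\|\Theta^+\|_2\le\theta\big(1+\sqrt{\ell/P}\big)^2. \tag{S.3}$$

Put $Y_{ki}=w_{ki}^2/D_{ki}$. Let $Q$ be the expression in braces in the lemma, which we may assume finite. Split the vector to be bounded as $G_1+G_2$, where
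$$G_1=\sum_k\omega_kJ_{k-1}^T\Big(v_0+\frac1m\sum_{i\in\mathcal I_k}w_{ki}x_i\Big).$$
Pair $G_1$ with a unit vector, and apply Cauchy–Schwarz and (2). This gives
$$|G_1|^2\le A\Theta\Big[|v_0|^2+\frac1{mt}\sum_k\omega_k\sum_{i\in\mathcal I_k}Y_{ki}\Big].$$

Consider one of the $m$ draws in batch $k$, with value $\iota$. Let $\Theta'$ be $\Theta^+$ computed with that draw deleted. Then $\Theta\le\Theta'\le\Theta^+$, and $(\Theta',Y_{k1},\dots,Y_{kn})$ is independent of $\iota$. Thus
$$\mathbb E[\Theta Y_{k\iota}]\le\frac1n\sum_i\mathbb E[\Theta^+Y_{ki}].$$
By Cauchy–Schwarz, $\mathbb E|G_1|^2\le A\|\Theta^+\|_2Q$.

The vector $G_2$ is a sum of martingale differences in $k$. Lemma 2 gives $\omega_k\|J_{k-1}\|_{\rm op}^2\le\epsilon\Theta/t$. Also $w_{ki}^2\le LY_{ki}$. Therefore
$$\mathbb E|G_2|^2\le\sum_k\omega_k^2\,\mathbb E\Big[\|J_{k-1}\|_{\rm op}^2\frac{R^2|w_k|^2}{mn}\Big]\le\frac{\epsilon LR^2}m\|\Theta^+\|_2Q .$$
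The triangle inequality and (S.3) complete the proof. For gradient descent, $G_2=0$ and $\Theta=\theta$, so the bound holds with $\Pi=A$. ∎

## S.4 Proof of Lemma 4

Let $N_i$ count the occurrences of $i$ in the first $k-1$ batches. Summing (S.1) gives
$$\|J_{k-1}\|_{\rm op}^2\le\max\{\tau^2,\alpha L\sigma^2\max_iN_i\}.$$
As in (S.2), $\|\max_iN_i\|_{q/2}\le C_q(mk/n+\ell)$. Since $P\ge\ell$, we have $\alpha(mk/n+\ell)\le b_kt/n$. Lemma 1, applied conditionally on the batches, gives the first bound.

For the second, put $x=\epsilon/t\le1$. Both choices of weights satisfy $\omega_k\le2x\,2^{-xk}$, and $\sum_kx\,2^{-xk}(1+xk)^q\le C_q$.

Finally, Lemma 1 gives $\|\eta_i\|_q\le q\sigma/2$, and the first bound gives $\|u_{ki}\|_q^2\le C_qBb_k$. By (5), $\|1/D_{ki}\|_4\le Cb_k^{g/2}$. Summing against $\omega_k$ proves the remaining claims. ∎

## S.5 Proof of Lemma 5

The function $\varphi_n$ is nonincreasing and $t\to\infty$. Hence $h=(at/n)\varphi_n(at)\to0$. We prove $\nu\to0$ in three steps. Constants may now also depend on $\tau$, $R$ and $t/n$. Write $|e|_{\hat\Sigma}^2=e^T\hat\Sigma e$ and $T_s=(I+s\hat\Sigma)^{-1}$.

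*Step 1: the gradients are small.* The objective $f$ is nonnegative and $LR^2$-smooth. The descent lemma, $\epsilon LR^2\le1$ and Lemma 4 give
$$\mathbb Ef(\beta^{(k)})\le\mathbb Ef(\beta^{(k-1)})-\frac\epsilon2\mathbb E|\nabla f(\beta^{(k-1)})|^2+C\epsilon\alpha b_k .$$
Multiply by $\gamma_k$ and sum. Since $\mathbb Ef(0)\le C$ and $\alpha=t/(nP)$,
$$\sum_k\omega_k\mathbb E|\nabla f(\beta^{(k-1)})|^2\le C/t+C/P\to0 .$$
Put $\chi_k=\psi(\eta)-\psi(\eta-u_k)$. Then $X^T\chi_k/n=\nabla f(\beta^{(k-1)})+X^T\psi(\eta)/n$, and the last term has second moment $O(1/n)$. Thus
$$\sum_k\omega_k\mathbb E|X^T\chi_k/n|^2\to0. \tag{S.4}$$

*Step 2: the in-sample error is small.* Let $F_k=u_k^T\chi_k/n\ge0$. As $0\le\psi'\le L$, we have $|\chi_k|^2/n\le LF_k$. Splitting $e_{k-1}=T_se_{k-1}+(I-T_s)e_{k-1}$ gives
$$F_k\le|T_se_{k-1}|_{\hat\Sigma}\sqrt{LF_k}+|(I-T_s)e_{k-1}|\,|X^T\chi_k/n|.$$
Hence
$$F_k\le L|T_se_{k-1}|_{\hat\Sigma}^2+2|(I-T_s)e_{k-1}|\,|X^T\chi_k/n| .$$
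Lemma 4 gives $\mathbb Ee_{k-1}e_{k-1}^T\preceq Cb_kI$. Moreover $\operatorname{tr}(\hat\Sigma T_s^2)\le\varphi_n(s)$ and $\operatorname{tr}[(I-T_s)^2]\le sR^2$. By Cauchy–Schwarz and (S.4), for each fixed $s$,
$$\limsup_n\sum_k\omega_k\mathbb EF_k\le C\limsup_n\varphi_n(s).$$
By (9), the left side is zero.

Condition (5) gives $u_{ki}\chi_{ki}\ge c_0u_{ki}^2(1+|\eta_i|+|u_{ki}|)^{-g}$. Cauchy–Schwarz and Lemma 4 then show that
$$\mathcal R:=\sum_k\omega_k\mathbb E|e_{k-1}|_{\hat\Sigma}^2\le C\Big(\sum_k\omega_k\mathbb EF_k\Big)^{1/2}\to0 .$$

*Step 3: the error at each row is small.* Write
$$u_{ki}=(T_sx_i)^Te_{k-1}+s(T_sx_i)^T\hat\Sigma e_{k-1}.$$
We have $T_s^2\preceq T_s$ and $s\hat\Sigma T_s^2\preceq T_s$. Applying Lemma 4 to the first term and Cauchy–Schwarz to the second gives
$$\nu\le C\varphi_n(s)+2s\varphi_n(s)\mathcal R .$$
Let $n\to\infty$, and then $s\to\infty$. ∎
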